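\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\usepackage[letterpaper, margin=28mm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\begin{document}

\title{Banach lattices with prescribed dispersed copies of $\ell_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every infinite dimensional dispersed subspace of an order continuous Banach lattice contains $\ell_p$, for some $1<p\le 2$. We show that there is no further restriction on the exponents. For every $\Lambda\subset(1,2]$ we construct a reflexive atomless Banach lattice which has a dispersed copy of $\ell_p$ if and only if $p\in\Lambda$. The lattice can be chosen separable precisely when $\Lambda$ is analytic, whereas lattices of finite cotype realize precisely the upward closed sets. The same holds for copies of $\ell_p$ which do stable phase retrieval. It follows that continuum many test spaces are needed to detect infinite dimensional dispersed subspaces in separable reflexive Banach lattices. We also show that no Borel condition on the norm detects them.

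MSC2020 46B42, 46B09, 46E30, 47B60.
\end{abstract}

\section{Introduction and preliminaries}

A closed subspace $E$ of a Banach lattice $F$ is \emph{dispersed} if there is no normalized disjoint sequence in $F$ whose distance to $E$ tends to $0$. These subspaces are the kernels of the \emph{disjointly non-singular (DNS)} operators of \cite{gmm}, i.e. of the operators which send no normalized disjoint sequence to a null sequence. Bilokopytov \cite{bil} studied both notions by topological methods. His Theorem 7.1, which extends a result from \cite{gm}, states that dispersed subspaces of an order continuous Banach lattice are reflexive, and its proof embeds the separable ones into $L_1$. By Aldous' theorem \cite{ald}, each infinite dimensional one therefore contains some $\ell_p$ with $1<p\le2$. Put
$$\Sigma(F):=\{p\in[1,\infty):\ F \text{ has a dispersed subspace isomorphic to }\ell_p\}.$$
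If $F$ is order continuous, then $\Sigma(F)\subset(1,2]$. This set is empty exactly when all dispersed subspaces of $F$ have finite dimension, or equivalently when all DNS operators on $F$ are upper semi-Fredholm \cite[Proposition 2.3]{bil}. A description of such lattices is requested in \cite[Question 2.4]{bil}.

In several classes of lattices a single space serves as a test. By \cite[Theorem 5.3]{bil}, $C(K)$ has an infinite dimensional dispersed subspace if and only if $K$ has infinitely many non-isolated points, and then it has one isomorphic to $c_0$ (see \cite{fopt,gh}). For separable rearrangement invariant spaces on $[0,1]$ it suffices to examine the span of the Rademacher functions (see \cite{hns}), and so the test space is $\ell_2$. In the same spirit, an operator from a Banach lattice of finite cotype into $L_1$ is strictly singular as soon as it is bounded from below neither on a copy of $\ell_2$ nor on the span of a disjoint sequence \cite{fhkt}. One may thus hope to sharpen \cite[Theorem 7.1]{bil} by restricting $\Sigma(F)$ further, for instance by showing that it contains $2$ whenever it is nonempty.

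We show that no such sharpening exists. Every subset of $(1,2]$ equals $\Sigma(F)$ for some reflexive atomless $F$, and separable order continuous lattices realize exactly the analytic subsets (Theorem \ref{main}). In contrast, lattices of finite cotype realize exactly the upward closed subsets (Theorem \ref{cotype}). We obtain two lower bounds for any answer to the finite dimensional part of \cite[Question 2.4]{bil}, both valid already for separable reflexive lattices. A family of test spaces must have at least the cardinality of the continuum (Corollary \ref{test}), and there is no Borel criterion (Theorem \ref{borel}).

The results also apply to stable phase retrieval (SPR). Closed SPR subspaces are dispersed, and in an order continuous lattice every infinite dimensional dispersed subspace contains an infinite dimensional SPR subspace \cite[Theorem 5.1]{fopt}. Hence, for such $F$, the set $\Sigma(F)$ consists of those $p$ for which $F$ has an SPR subspace isomorphic to $\ell_p$.

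Our lattices come from the interpolation method of \cite{dfjp}, applied to a solid set as in \cite{ab}. The strategy of controlling the subspaces of an interpolation space through the generating set is that of \cite{af,ad}, and the use of trees to realize analytic families is taken from \cite{ad}. The difficulty specific to lattices is that a solid hull is invariant under all measurable changes of sign, which could create many new subspaces. We rule this out by means of Riesz products with random signs, a device from the theory of Sidon sets (see e.g. \cite{rid}).

Section \ref{scot} treats finite cotype and is independent of the rest. The lattices are defined in Section \ref{scon}, their dispersed subspaces are analyzed in Sections \ref{sriesz} and \ref{sbranch}, and the conclusions are drawn in Section \ref{smain}.\medskip

All spaces are real. We write $\mathrm{B}_F$ and $\mathrm{S}_F$ for the unit ball and sphere, and $\|\cdot\|_p$ for the norm of $L_p$ or $\ell_p$. The letters $c,C$ denote positive constants which may change from line to line. An order continuous Banach lattice with a weak unit can be represented as an ideal $F$ in $L_1(\mu)$, with $\mu$ a probability, in which the simple functions are dense \cite[Theorem 1.b.14]{lt}. A subspace of a projection band is dispersed in that band if and only if it is dispersed in the whole lattice.

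\begin{proposition}[{\cite[Corollary 4.9 and Section 7]{bil}; see also \cite[Proposition 2.1]{cg}}]\label{meas}
Let $F$ be an order continuous Banach lattice which is an ideal in $L_1(\mu)$, for a probability $\mu$. A closed subspace $E$ is dispersed if and only if every sequence in $E$ which is null in measure is norm-null. In this case $\|\cdot\|$ and $\|\cdot\|_1$ are equivalent on $E$.
\end{proposition}

An operator is \emph{strictly singular (SS)} if it is bounded from below on no infinite dimensional subspace. These operators form a closed operator ideal. We also need Burkholder's inequalities \cite{bur}. For $1<r<\infty$ and martingale differences $(d_n)$, the norms $\|\sum d_n\|_r$ and $\|(\sum d_n^2)^{1/2}\|_r$ are equivalent, and $\|\sum\pm d_n\|_r\le\beta_r\|\sum d_n\|_r$, with constants depending only on $r$. A \emph{$p$-stable} variable has the characteristic function $e^{-|\lambda|^p}$. It has finite moments of all orders less than $p$.

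\section{The role of cotype}\label{scot}

We begin with a class of lattices in which one dispersed subspace does produce others.

\begin{theorem}\label{cotype}
For $\Lambda\subset(1,2]$ the following conditions are equivalent:
\begin{itemize}
\item[(i)] $\Lambda=\Sigma(F)$, for some Banach lattice $F$ of finite cotype;
\item[(ii)] If $p\in\Lambda$ and $p<q\le2$, then $q\in\Lambda$.
\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): Let $F$ have cotype $u<\infty$. Then $F$ does not contain $c_0$, and so it is order continuous. Put $\theta:=p/q<1$. Pass to the band generated by a dispersed copy of $\ell_p$, and represent this band in $L_1(\mu)$. By Proposition \ref{meas}, the basis $(f_n)$ of that copy satisfies
\begin{equation}\label{two}
\Big\|\sum b_nf_n\Big\|\le C\|b\|_p,\qquad \int\Big|\sum b_nf_n\Big|^\theta\ge c\|b\|_p^\theta
\end{equation}
for all finitely supported $b$. In view of the inequalities
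$$\Big|\int|f|^\theta-\int|g|^\theta\Big|\le\|f-g\|_1^\theta,\qquad \int_A|f|^\theta\le\mu(A)^{1-\theta}\|f\|_1^\theta,$$
the following three modifications preserve \eqref{two}, up to constants.

First, $(f_n)$ is weakly null, and so by the Schur property its restriction to the atomic part of $\mu$ is $L_1$-null. Pass to a subsequence for which the sum of these $L_1$-norms is small, and delete the atomic part.

Second, cotype gives $D$ such that $\sum\|\one_{A_j}\|^u\le D$ for all disjoint sets $A_j$. For a small $\eta>0$ take a maximal disjoint family of sets with $\|\one_A\|^u>D\mu(A)/\eta$. Its union has measure at most $\eta$, and we delete it. All subsets of the remainder satisfy $\|\one_A\|\le C\mu(A)^{1/u}$. As $|g|\le\sum_{j\ge0}\one_{\{|g|>j\}}$, we get $\|g\|\le C\|g\|_{2u}$ there.

Third, replace the $f_n$ by simple functions, with a small sum of errors in $F$. After normalizing $\mu$, we may thus assume that $\mu$ is atomless, $L_{2u}\subset F\subset L_1$, and each $f_n$ is simple.

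Recursively choose $\pm1$-valued functions $r_n$ with mean zero on each atom of the finite algebra generated by $f_1,\dots,f_n,r_1,\dots,r_{n-1}$. They form a Rademacher sequence, and so Khintchine's inequality settles the case $q=2$.

Assume that $q<2$, and consider the martingale differences $g_n:=r_n|f_n|^\theta$. For a finitely supported $a$ with $\|a\|_q=1$ put
$$g:=\sum a_ng_n,\qquad S:=\Big(\sum a_n^2g_n^2\Big)^{1/2},\qquad b_n:=|a_n|^{1/\theta}.$$
Then $\|b\|_p=1$ and $S^{1/\theta}=(\sum|b_nf_n|^{2\theta})^{1/(2\theta)}$, where $p<2\theta<2$. If $\zeta_n$ are independent $2\theta$-stable variables on another probability space, then $S^{1/\theta}$ is a constant multiple of $\E_\zeta|\sum\zeta_nb_nf_n|$. Hence
\begin{equation}\label{sq}
\|S^{1/\theta}\|\le C\,\E_\zeta\Big(\sum|\zeta_nb_n|^p\Big)^{1/p}\le C\|\zeta_1\|_p<\infty.
\end{equation}
Also, $S\ge(\sum b_n^2f_n^2)^{\theta/2}\ge\mathrm{Ave}_\pm|\sum\pm b_nf_n|^\theta$, and so $\int S\ge c$ by \eqref{two}. Fix $1<r<1/\theta$. Burkholder's inequalities give $\|g\|_r\ge c$ and $\|g\|_{1/\theta}\le C$. Consequently, the set of all such $g$ is separated from $0$ in measure.

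It remains to bound $\|g\|$. We use the method of mixtures for self-normalized martingales \cite{pkl}. Successive conditioning and the inequality $\cosh x\le e^{x^2/2}$ yield $\int\exp(\lambda g-\lambda^2S^2/2)\le1$, for all $\lambda\in\R$. Put $U:=(1+S^2)^{1/2}$ and $R:=|g|/U$. Integration in $\lambda$ against the standard Gaussian measure gives $\int U^{-1}e^{R^2/2}\le1$. By the Cauchy--Schwarz inequality, $\int e^{R^2/4}\le(\int U)^{1/2}\le C$. Now
$$|g|=UR\le U^{1/\theta}+R^{1/(1-\theta)}.$$
The first term is bounded in $F$ by \eqref{sq}, and the second is bounded in $L_{2u}$. Thus $(g_n)$ is equivalent to the basis of $\ell_q$, and its closed span is dispersed by Proposition \ref{meas}.\medskip

(ii)$\Rightarrow$(i): We have $\Sigma(\ell_2)=\varnothing$, $\Sigma(L_2)=\{2\}$, and $\Sigma(L_p)=(p,2]$ for $1\le p<2$ (see \cite[Theorem 2.1]{fopt}). For $1<p<2$ let $F$ be the Orlicz space on $[0,1]$ whose Orlicz function is equivalent to $x^p/\log^2x$ at infinity. It has finite cotype and contains the $p$-stable variables, and so $[p,2]\subset\Sigma(F)$. For every $1<r<p$ we have $F\subset L_r$, so that dispersed subspaces of $F$ have type $r$. Hence $\Sigma(F)=[p,2]$.
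\end{proof}

\section{Banach lattices generated by trees}\label{scon}

Enumerate the finite sequences of natural numbers so that the extension order becomes an order $\preceq$ on $\N$ for which $i\preceq j$ implies $i\le j$. A \emph{tree} is a $\preceq$-downward closed subset of $\N$. A \emph{path} is a linearly ordered tree, possibly empty, and a \emph{branch} is an infinite path. Put $\widehat i:=\{j:\ j\preceq i\}$. The paths contained in a given tree form a compact subset of $\{0,1\}^\N$.

Until the end of Section \ref{sbranch} we fix a tree $\T$, numbers $1<r<s<t<\alpha\le2$, and exponents $p_i\in[\alpha,2]$, $i\in\N$. Let $X$ be the space of finitely supported sequences with the Nakano norm
$$\|a\|_X:=\inf\Big\{\lambda>0:\ \sum|a_i/\lambda|^{p_i}\le1\Big\}.$$
The coordinate projections $P_I$, $I\subset\N$, are contractive. If $a\in\mathrm{B}_X$, then $\|a\|_X^2\le\sum|a_i|^{p_i}\le\|a\|_X^\alpha$. Therefore, disjointly supported vectors $x_j\in X$ satisfy
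\begin{equation}\label{est}
\Big(\sum\|x_j\|_X^2\Big)^{1/2}\le\Big\|\sum x_j\Big\|_X\le\Big(\sum\|x_j\|_X^\alpha\Big)^{1/\alpha}.
\end{equation}

\begin{lemma}\label{xi}
There are independent symmetric random variables $\xi_i$, each taking finitely many values, none of them $0$, such that for all $a\in X$
$$c\|a\|_X\le\Big\|\sum a_i\xi_i\Big\|_1\le\Big\|\sum a_i\xi_i\Big\|_t\le C\|a\|_X.$$
\end{lemma}
\begin{proof}
Let $\zeta_i$ be independent and $p_i$-stable. If $\|a\|_X=1$, the function $\psi(\lambda):=\sum|a_i\lambda|^{p_i}$ is at most $\lambda^\alpha$ on $[0,1]$ and at least $1$ on $[1,\infty)$. The standard formula
$$\E\Big|\sum a_i\zeta_i\Big|^u=c_u\int_0^\infty\big(1-e^{-\psi(\lambda)}\big)\lambda^{-1-u}\,d\lambda,\qquad u\in\{1,t\},$$
gives the required estimates for $(\zeta_i)$. Take $\xi_i:=\phi_i(\zeta_i)$, where $\phi_i$ are odd finitely valued functions vanishing only at $0$, and $\sum\|\xi_i-\zeta_i\|_t$ is small. The estimates persist because $|a_i|\le\|a\|_X$.
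\end{proof}

Fix any such sequence, and identify $a\in X$ with $\sum a_i\xi_i$. The \emph{support} of an element of $X$ will always mean a subset of $\N$. Let $\mu$ be the underlying probability, restricted to the $\sigma$-algebra generated by all $\xi_i$. For $m\ge0$ let $\A_m$ be the finite algebra generated by $\xi_1,\dots,\xi_m$, and let $\E_m$ be the corresponding conditional expectation. The atoms of $\A_m$ have measure at most $2^{-m}$, and so $\mu$ is atomless. Define
$$K:=\mathrm{conv}\{x\in\mathrm{B}_X:\ x\text{ is supported on a path contained in }\T\}.$$
This set is symmetric and invariant under every $P_I$. Let $W$ consist of all $f\in L_1(\mu)$ such that $|f|$ is dominated by a convex combination of moduli of elements of $K\cup\{\one\}$. It is solid, convex and bounded in $L_t$. For $k\in\N$ let $\rho_k$ be the Minkowski functional of
$$kW+2^{-2^k}\mathrm{B}_{L_1}.$$
By the Riesz decomposition property $\rho_k$ is a lattice norm, and it is equivalent to $\|\cdot\|_1$. Finally, put
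$$F:=\Big\{f\in L_1(\mu):\ \|f\|:=\Big(\sum_k\rho_k(f)^2\Big)^{1/2}<\infty\Big\}.$$
This is an ideal in $L_1(\mu)$. It is complete, being the diagonal of the $\ell_2$-sum of the spaces $(L_1,\rho_k)$.

\begin{proposition}\label{basic}
The Banach lattice $F$ has the following properties.
\begin{itemize}
\item[(i)] $W\subset2\mathrm{B}_F$, and $L_\infty\subset F\subset L_s$ continuously.
\item[(ii)] Every normalized disjoint sequence has a subsequence equivalent to the basis of $\ell_2$.
\item[(iii)] $F$ is reflexive, separable and atomless.
\item[(iv)] A closed subspace is dispersed if and only if $\|\cdot\|$ and $\|\cdot\|_1$ are equivalent on it.
\end{itemize}
\end{proposition}
\begin{proof}
(i): We have $\rho_k\le1/k$ on $W$, and $\mathrm{B}_{L_\infty}\subset W$. If $\|f\|<1$, then $f\in kW+2^{-2^k}\mathrm{B}_{L_1}$ for every $k$, whence $\mu\{|f|>2^{k+1}\}\le Ck^t2^{-kt}+2^{-2^k}$. Since $s<t$, this bounds $\|f\|_s$.

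(ii): By (i), a normalized disjoint sequence is $L_1$-null, and so it is $\rho_k$-null for every $k$. Apply the gliding hump argument in the $\ell_2$-sum.

(iii): By (ii), $F$ has no sublattice isomorphic to $c_0$ or $\ell_1$, and so it is reflexive \cite[Theorem 2.4.15]{mn}. In particular it is order continuous. The rest follows because $\mu$ is separable and atomless.

(iv): By (i), a bounded sequence in $F$ is null in measure if and only if it is $L_1$-null. Apply Proposition \ref{meas}.
\end{proof}

For a branch $\sigma$ let $X_\sigma$ be the completion of $(P_\sigma X,\|\cdot\|_X)$. If $\sigma\subset\T$ and $x\in P_\sigma X$, then $\|x\|\le2\|x\|_X\le C\|x\|_1$. Thus $X_\sigma$ is isomorphic to a dispersed subspace of $F$. We will show that every infinite dimensional dispersed subspace shares a subspace with one of these spaces.

\section{The role of Riesz products}\label{sriesz}

The next lemma says that a Riesz product of length $N$, whose terms are conditionally almost orthogonal to $K$, has norm $O(\log N)$ in $F^*$.

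\begin{lemma}\label{riesz}
Let $k\in\N$, $N=2^k$ and $0=m_0<m_1<\dots<m_N$. For $n=1,\dots,N$ let $h_n$ be an $\A_{m_n}$-measurable function such that $|h_n|\le1$, $\E_{m_{n-1}}h_n=0$, and
\begin{equation}\label{orth}
|\E_{m_{n-1}}(h_nx)|\le2^{-n}\quad\text{for all }x\in K\text{ supported in }(m_{n-1},m_n].
\end{equation}
Then $w:=\prod_{n=1}^N(1+h_n)$ satisfies $\int|f|w\le Ck\|f\|$ for all $f\in F$, where $C$ depends only on the constants in Lemma \ref{xi}.
\end{lemma}
\begin{proof}
The measure $d\nu:=w\,d\mu$ is a probability. We first bound $K$ in $L_1(\nu)$. Given $x\in K$, choose $m_{N+1}>m_N$ beyond its support, and put $h_{N+1}:=0$. Then $x=\sum_{n=1}^{N+1}d_n$, where $d_n:=P_{(m_{n-1},m_n]}x\in K$ are independent and symmetric with respect to $\mu$.

We use a truncation familiar from \cite{js}. By Khintchine's inequality, $S:=(\sum d_n^2)^{1/2}$ satisfies $\int S\,d\mu\le M$, for a constant $M>0$. The function $S_n:=(\sum_{j\ne n}d_j^2)^{1/2}$ is independent of $d_n$, and $\int S_n\,d\mu\le M$. With the convention $0/0=0$, Jensen's inequality gives
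$$M\ge\sum_n\int\frac{d_n^2}{S}\,d\mu\ge\sum_n\int\frac{d_n^2}{|d_n|+S_n}\,d\mu\ge\sum_n\int\frac{d_n^2}{|d_n|+M}\,d\mu.$$
Hence $d_n':=d_n\one_{\{|d_n|\le M\}}$ and $d_n'':=d_n-d_n'$ satisfy
$$\sum_n\int(d_n')^2\,d\mu\le2M^2,\qquad\sum_n\int|d_n''|\,d\mu\le2M.$$

For an $\A_{m_n}$-measurable $g$, the $\nu$-conditional expectation of $g$ given $\A_{m_{n-1}}$ is $\Pi_ng:=\E_{m_{n-1}}((1+h_n)g)$. Since $d_n$ is $\mu$-independent of $\A_{m_{n-1}}$, it follows that $\int\phi(d_n)\,d\nu\le2\int\phi(d_n)\,d\mu$ for every $\phi\ge0$. Write
$$x=\sum(d_n'-\Pi_nd_n')+\sum(d_n''-\Pi_nd_n'')+\sum\Pi_nd_n.$$
The terms of the first sum are orthogonal in $L_2(\nu)$, and so its norm there is at most $2M$. The second sum has norm at most $8M$ in $L_1(\nu)$. The third is uniformly bounded by $1$, due to \eqref{orth}. Thus $\int|x|\,d\nu\le10M+1$, and the same bound holds on $W$.

Finally, $0\le w\le2^{2^k}$. Hence $\int|f|w\le k(10M+1)+1$ whenever $\rho_k(f)<1$, and the claim follows.
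\end{proof}

Let $V_m$ be the space of functions $v=\sum_A\one_Ax_A$, where $A$ runs over the atoms of $\A_m$ and each $x_A\in X$ is supported in $(m,\infty)$. This representation is unique. The \emph{support} of $v$ is the union of the supports of the $x_A$, and $P_Iv:=\sum_A\one_AP_Ix_A$. By independence and symmetry, $P_I$ is contractive on $(V_m,\|\cdot\|_r)$. Let $K_m$ consist of those $v\in V_m$ for which all $x_A$ belong to $K$.

The following is the key property of $F$.

\begin{proposition}\label{approx}
Let $E\subset F$ be dispersed and let $\varepsilon>0$. For every sufficiently large $m$ there is $R>0$ such that for each $f\in E$ with $\|f\|_r\le1$ there is $v\in RK_m$ with
$$\|f-\E_mf-v\|_r\le\varepsilon.$$
\end{proposition}
\begin{proof}
The norms of $F$, $L_1$, $L_r$ and $L_s$ are equivalent on $E$. We first show that for every $\varepsilon>0$ there are $m$ and $R$ for which the approximation holds with the error measured in $L_1$.

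Suppose that this fails for some $\varepsilon$. Starting from $m_0:=0$, we construct $m_n$, $f_n$ and $h_n$. Given $m:=m_{n-1}$, let $R:=2^n/\min_A\mu(A)$, where $A$ runs over the atoms of $\A_m$. There is $f_n\in E$ with $\|f_n\|_r\le1$ such that the $L_1$-distance from $f_n-\E_mf_n$ to the symmetric convex set $RK_m$ is at least $\varepsilon$. The Hahn--Banach theorem gives $g\in\mathrm{B}_{L_\infty}$ with
$$2\ge\int g(f_n-\E_mf_n)\ge\varepsilon+R\sup_{v\in K_m}\Big|\int gv\Big|.$$
By martingale convergence, we can choose $m_n>m$ so that $h_n:=\frac12(\E_{m_n}g-\E_mg)$ satisfies $\int h_nf_n\ge\varepsilon/3$. If $x\in K$ is supported in $(m,m_n]$ and $A$ is an atom of $\A_m$, then $\one_Ax\in K_m$, and so
$$\Big|\int_Ah_nx\Big|=\frac12\Big|\int g\one_Ax\Big|\le\frac1R\le2^{-n}\mu(A).$$
This is \eqref{orth}.

For $N=2^k$ and $\delta\in\{-1,1\}^N$, Lemma \ref{riesz} applies to $w_\delta:=\prod_{n\le N}(1+\delta_nh_n)$. Note that $\mathrm{Ave}_\delta\,\delta_nw_\delta=h_n$. Since $L_r$ has type $r$, we obtain
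$$\frac{\varepsilon N}3\le\sum_{n\le N}\int h_nf_n=\mathrm{Ave}_\delta\int w_\delta\sum_{n\le N}\delta_nf_n\le Ck\,\mathrm{Ave}_\delta\Big\|\sum_{n\le N}\delta_nf_n\Big\|\le CkN^{1/r}.$$
This is impossible for large $k$.\medskip

We now pass to $L_r$. Let $u:=f-\E_mf$, and let $v=\sum\one_Ax_A\in RK_m$ satisfy $\|u-v\|_1\le\eta$. Replace $x_A$ by $0$ whenever $\int_A|v|>2\int_A|u|$. This keeps $v$ in $RK_m$ and does not increase the error. For every atom $A$ we now have
$$\|x_A\|_s\le C\|x_A\|_1\le\frac{C}{\mu(A)}\int_A|u|.$$
Hence $\|v\|_s\le C\|\E_m|u|\|_s$, and so $\|u-v\|_s\le C$, independently of $\eta$, $m$ and $R$. By H\"older's inequality, $\|u-v\|_r\le\varepsilon/2$ if $\eta$ was chosen small enough.

Finally, if $m'\ge m$, then $Id-\E_{m'}$ has norm at most $2$ on $L_r$, maps $K_m$ into $K_{m'}$, and maps $u$ to $f-\E_{m'}f$. This gives the assertion for all $m'\ge m$.
\end{proof}

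\section{Dispersed subspaces and branches}\label{sbranch}

Three lemmas lead from Proposition \ref{approx} to an embedding into a single $X_\sigma$. The first shows that elements of $K$ are concentrated on few paths.

\begin{lemma}\label{few}
For every $x\in K$ and $d\in\N$ there is a union $I$ of at most $d$ paths in $\T$ such that $\|x-P_Ix\|_X\le d^{1/\alpha-1}$.
\end{lemma}
\begin{proof}
Write $x$ as a convex combination $\sum\lambda_jx_j$, where $x_j\in\mathrm{B}_X$ is supported on a finite path $\sigma_j\subset\T$. Put $\lambda(i):=\sum_{j:\,i\in\sigma_j}\lambda_j$. The sum of $\lambda$ over any antichain is at most $1$. Hence $I:=\{i:\ \lambda(i)>1/d\}$ is a finite subtree of $\T$ with at most $d$ maximal elements.

The complement of $I$ is the disjoint union of the sets $\{l:\ l\succeq i\}$, where $i$ runs over the minimal elements of $\N\setminus I$. The restriction of $x$ to such a set has norm at most $\lambda(i)\le1/d$. By \eqref{est}, $\|x-P_Ix\|_X^\alpha\le\sum_i\lambda(i)^\alpha\le d^{1-\alpha}$.
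\end{proof}

The approximation in Proposition \ref{approx} need not be linear. To get an operator we use decoupling (cf. \cite{mcc}), whose standard proof we include. Let $M_m$ be the space of finite sums $\sum_{i>m}c_i\xi_i$, where $c_i$ is $\A_{i-1}$-measurable. The coefficients are unique, because $c_i\xi_i$ are the martingale differences of the sum. Note that $V_{m'}\subset M_m$ for all $m'\ge m$.

\begin{lemma}\label{dec}
The formula $Q_m\sum c_i\xi_i:=\sum(\E_mc_i)\xi_i$ defines a projection of $M_m$ onto $V_m$, whose norm with respect to $\|\cdot\|_r$ is at most $\beta_r$.
\end{lemma}
\begin{proof}
Let $(\xi_i')$ be an independent copy of $(\xi_i)$. The functions $\frac12c_i(\xi_i+\xi_i')$, $\frac12c_i(\xi_i-\xi_i')$, listed in this order for $i=m+1,m+2,\dots$, are martingale differences. Changing every second sign gives $\|\sum c_i\xi_i'\|_r\le\beta_r\|\sum c_i\xi_i\|_r$. The conditional expectation of $\sum c_i\xi_i'$ given $\A_m$ and $(\xi_i')$ is $\sum(\E_mc_i)\xi_i'$, which has the same distribution as $\sum(\E_mc_i)\xi_i$.
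\end{proof}

The third lemma is a variant of the arguments about tree sums in \cite{ad}.

\begin{lemma}\label{branch}
Let $Z\subset V_m$ be the span of an infinite sequence of nonzero vectors with successive supports. Assume that $\|z\|_r\le C\sup_\sigma\|P_\sigma z\|_r$ for all $z\in Z$, where $\sigma$ runs over the paths in $\T$. Then there is a branch $\sigma\subset\T$ such that $P_\sigma$ is not SS on the closure $\overline Z$ of $Z$ in $L_r$.
\end{lemma}
\begin{proof}
In this proof $V_m$ carries the norm $\|v\|_*:=(\sum_A\|x_A\|_X^2)^{1/2}$. It is equivalent to $\|\cdot\|_r$, makes every $P_I$ contractive, and satisfies the first inequality in \eqref{est}. Let $D$ be such that $\|z\|_*\le D\sup_\sigma\|P_\sigma z\|_*$ on $Z$. Fix an integer $N>9D^2$ and put $\delta:=1/N$. Suppose that the conclusion fails. Finite paths give operators of finite rank, and so $P_L$ is SS on $\overline Z$ for every finite union $L$ of paths in $\T$.

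Let $z\in\mathrm{S}_Z$. On each path $\sigma\subset\T$ with $\|P_\sigma z\|_*>2\delta$, mark the first node $i$ for which $\|P_{\widehat i}z\|_*>\delta$. The set $H(z)$ of marked nodes is an antichain contained in the support of $z$. The restriction of $z$ to $\{l\in\sigma:\ l\succeq i\}$ has norm greater than $\delta$, and these sets are disjoint for distinct $i$. Thus $H(z)$ has at most $\delta^{-2}$ elements.

For $j=1,\dots,N$ we construct a sequence $(z_n^j)_n\subset\mathrm{S}_Z$ with successive supports, and a finite union $L_j$ of paths in $\T$, such that:
\begin{itemize}
\item[(a)] $H(z_n^j)$ does not meet $L_1\cup\dots\cup L_{j-1}$, for any $n$;
\item[(b)] If $i\notin L_j$, then for all large $n$ there is no $l\in H(z_n^j)$ with $i\preceq l$.
\end{itemize}
Indeed, put $L:=L_1\cup\dots\cup L_{j-1}$. Strict singularity lets us choose the sequence with $\|P_Lz_n^j\|_*\le\delta$. This gives (a), because $L$ is downward closed. By compactness we can pass to a subsequence along which $H(z_n^j)=\{i_{n,1},\dots,i_{n,k}\}$, with $k$ fixed, and each of the $k$ sequences of paths $(\widehat{i_{n,l}})_n$ converges. The union $L_j$ of the limits satisfies (b).

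Now select $y_N,y_{N-1},\dots,y_1$, in this order, with $y_j$ a term of the $j$-th sequence. By (a), the finite set $\bigcup_{l>j}H(y_l)$ does not meet $L_j$. By (b), we can take $y_j$ supported to the right of the previously selected vectors, and so that no element of this set is a $\preceq$-predecessor of an element of $H(y_j)$. Then every path meets at most one of the sets $H(y_j)$. Hence $y:=\sum y_j$ satisfies $\|P_\sigma y\|_*\le1+2\delta N=3$ for all paths $\sigma\subset\T$. On the other hand $\|y\|_*\ge\sqrt N>3D$, a contradiction.
\end{proof}

\begin{theorem}\label{rigid}
For every branch $\sigma\subset\T$, the space $X_\sigma$ is isomorphic to a dispersed subspace of $F$. Conversely, every infinite dimensional dispersed $E\subset F$ has an infinite dimensional subspace which embeds into $X_\sigma$, for some branch $\sigma\subset\T$. In particular, if $\T$ has no branches, then all dispersed subspaces of $F$ have finite dimension.
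\end{theorem}
\begin{proof}
The first claim was proved at the end of Section \ref{scon}. For the converse, put $\varepsilon:=1/(20\beta_r)\le1/20$. Apply Proposition \ref{approx} with $\varepsilon/2$, and then Lemma \ref{few} on each atom of $\A_m$. We obtain $m,d\in\N$ such that for every $f\in E$ there is $u\in V_m$, supported on a union of $d$ paths in $\T$, with
\begin{equation}\label{near}
\|f-\E_mf-u\|_r\le\varepsilon\|f\|_r.
\end{equation}

Next, choose $m\le m_1<m_2<\dots$, vectors $f_n\in E$, and $v_n\in V_{m_n}$ supported in $(m_n,m_{n+1}]$, such that
$$\|f_n\|_r=1,\qquad\|f_n-v_n\|_r\le2^{-n-2}\varepsilon.$$
To do so, take $m_n$ beyond the previous supports, and so large that Proposition \ref{approx} applies with the error $2^{-n-2}\varepsilon$. As $\E_{m_n}$ has finite rank, we can take $f_n$ in its kernel, and the proposition provides $v_n$.

Let $v=\sum a_nv_n$ be a finite sum with $\|v\|_r=1$. Put $f:=\sum a_nf_n$ and $z:=Q_mv$. Since $a_nv_n=(\E_{m_{n+1}}-\E_{m_n})v$, we have $|a_n|\le4$, and so $\|f-v\|_r\le\varepsilon$. Since $\E_mv=0$, the vector $u$ from \eqref{near} satisfies $\|v-u\|_r\le4\varepsilon\le\frac15$. By Lemma \ref{dec},
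$$\|z-u\|_r=\|Q_m(v-u)\|_r\le4\beta_r\varepsilon=\tfrac15.$$
Hence $\frac35\le\|z\|_r\le\frac75$. It follows that $f_n\mapsto Q_mv_n$ extends to an isomorphism from a subspace of $E$ onto the closure of $Z:=\mathrm{span}\{Q_mv_n\}_{n\in\N}$ in $L_r$. The vectors $Q_mv_n$ have successive supports.

Moreover, if $I$ is the union of $d$ paths which supports $u$, then $\|P_Iz\|_r\ge\|u\|_r-\frac15\ge\frac35$. Thus one of these paths $\sigma$ satisfies $\|z\|_r\le3d\|P_\sigma z\|_r$. By Lemma \ref{branch}, there is a branch $\sigma\subset\T$ such that $P_\sigma$ is not SS on $\overline Z$. Then, for one of the finitely many atoms $A$ of $\A_m$, the operator from $\overline Z$ into $X_\sigma$ induced by $\sum_B\one_Bx_B\mapsto P_\sigma x_A$ is not SS either.
\end{proof}

\section{Prescribing the exponents}\label{smain}

We need an elementary property of Nakano spaces.

\begin{lemma}\label{nak}
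If $p_i\to p$ along a branch $\sigma$, then every infinite dimensional closed subspace of $X_\sigma$ contains a copy of $\ell_p$.
\end{lemma}
\begin{proof}
The subspace contains a sequence equivalent to a normalized block sequence $(x_n)$ such that $|p_i-p|\le1/n$ on the support of $x_n$. For such $i$ and $0\le b\le1$ we have
$$b^{p_i}\le2b^p+2^{-n},\qquad b^p\le2b^{p_i}+2^{-n},$$
as one sees by considering $b\ge2^{-n}$ and $b<2^{-n}$ separately. The coefficients $a_i$ of $x_n$ satisfy $\sum|a_i|^{p_i}=1$. Hence $\sum b_nx_n$ converges if and only if $(b_n)\in\ell_p$.
\end{proof}

Recall that a set is \emph{analytic} if it is empty or is a continuous image of $\N^\N$.

\begin{theorem}\label{main}
For every $\Lambda\subset(1,2]$ there is a reflexive atomless Banach lattice $F$ with $\Sigma(F)=\Lambda$. Moreover, the following conditions are equivalent:
\begin{itemize}
\item[(i)] $\Lambda$ is analytic;
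\item[(ii)] $\Lambda=\Sigma(F)$, for a separable reflexive atomless Banach lattice $F$;
\item[(iii)] $\Lambda=\Sigma(F)$, for a separable order continuous Banach lattice $F$.
\end{itemize}
\end{theorem}
\begin{proof}
The empty set is realized by any tree without branches. Next, let $\Lambda$ be a nonempty analytic subset of $[\alpha,2]$, where $\alpha>1$. Take $\T=\N$, identify its branches with the points of $\N^\N$, and let $\pi$ be a continuous map of $\N^\N$ onto $\Lambda$. For each $i$, let $p_i$ be the value of $\pi$ at some branch through $i$. Then $p_i\to\pi(\sigma)$ along every branch $\sigma$. Since distinct $\ell_p$ spaces are totally incomparable, Theorem \ref{rigid} and Lemma \ref{nak} give $\Sigma(F)=\Lambda$.

Now let $F$ be the $\ell_2$-sum of any family of lattices $F_\gamma\subset L_1(\mu_\gamma)$ constructed in Section \ref{scon}. It is reflexive and atomless. We claim that $\Sigma(F)=\bigcup\Sigma(F_\gamma)$. One inclusion holds because the summands are projection bands.

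For the other, let $E\subset F$ be a dispersed copy of $\ell_p$. It lies in the sum $G$ of at most countably many summands $F_n$. Equip the disjoint union of their measure spaces with a probability $\mu=\sum c_n\mu_n$, where $c_n>0$ decrease rapidly enough. Then $G$ is an ideal in $L_1(\mu)$, and the inclusion $J$ is the norm convergent sum of the operators $JP_n$, where $P_n$ is the band projection onto $F_n$. By Proposition \ref{meas}, $J$ is bounded from below on $E$. Hence some $JP_n$ is not SS on $E$, and so it is bounded from below on a copy $E_0\subset E$ of $\ell_p$. By part (iv) of Proposition \ref{basic}, $P_nE_0$ is a dispersed copy of $\ell_p$ in $F_n$. This proves the claim.

Writing an arbitrary $\Lambda$ as a union of singletons gives the first assertion. Writing an analytic $\Lambda$ as the union of the sets $\Lambda\cap[1+\frac1n,2]$ gives (i)$\Rightarrow$(ii). The implication (ii)$\Rightarrow$(iii) is clear.\medskip

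(iii)$\Rightarrow$(i): Represent $F$ as an ideal in $L_1(\mu)$. A bounded sequence in $F$ is null in measure if and only if it is null in $L_{1/2}(\mu)$. By Proposition \ref{meas}, $p\in\Sigma(F)$ if and only if there are $k\in\N$ and $(f_n)\in F^\N$ such that
$$\|a\|_p\le\Big\|\sum a_nf_n\Big\|_{1/2}\quad\text{and}\quad\Big\|\sum a_nf_n\Big\|\le k\|a\|_p,$$
for all finitely supported $a$. Thus $\Sigma(F)$ is a projection of a closed subset of the Polish space $(1,2]\times\N\times F^\N$.
\end{proof}

In $L_q$ with $2<q<\infty$, the dispersed subspaces are precisely the Hilbertian ones (see \cite[Theorem 2.1]{fopt}). The simplest instance of our construction behaves in the opposite way.

\begin{corollary}\label{reverse}
For every $1<p<2$ there is a separable reflexive atomless Banach lattice $F$ with $\Sigma(F)=\{p\}$ such that:
\begin{itemize}
\item[(i)] A closed subspace of $F$ is dispersed if and only if it contains no copy of $\ell_2$;
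\item[(ii)] An operator on $F$ is DNS if and only if it is upper semi-Fredholm on every copy of $\ell_2$.
\end{itemize}
\end{corollary}
\begin{proof}
Take $\T=\N$ and $p_i=p$ for all $i$. Dispersed subspaces contain no $\ell_2$, since $2\notin\Sigma(F)$. The other closed subspaces do, by part (ii) of Proposition \ref{basic} and a small perturbation argument. This proves (i).

If $T$ is not upper semi-Fredholm on a copy of $\ell_2$, it is compact on a further copy. That copy is not dispersed, and so $T$ is not DNS by \cite[Proposition 2.2]{bil}. Conversely, if $T$ is not DNS, it sends a normalized disjoint sequence to a null sequence. A subsequence is equivalent to the basis of $\ell_2$, and $T$ is not upper semi-Fredholm on its closed span.
\end{proof}

For this lattice, the inclusion $F\to L_1(\mu)$ is not SS, although it is bounded from below neither on a copy of $\ell_2$ nor on the span of a disjoint sequence. This adds to the examples in \cite{fhkt}: in the theorem quoted in the introduction, finite cotype cannot be replaced by reflexivity, even for lattice homomorphisms.

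We turn to the two lower bounds.

\begin{corollary}\label{test}
Let $\mathcal E$ be a family of infinite dimensional Banach spaces. Assume that every separable reflexive Banach lattice with an infinite dimensional dispersed subspace has one isomorphic to a member of $\mathcal E$. Then $\mathcal E$ has at least the cardinality of the continuum. The family $\{\ell_p:\ 1<p\le2\}$ has the assumed property, and none of its proper subfamilies does.
\end{corollary}
\begin{proof}
For $1<p\le2$ apply the assumption to a separable reflexive $F$ with $\Sigma(F)=\{p\}$. The resulting member of $\mathcal E$ contains no $\ell_q$ with $q\ne p$, and so it contains $\ell_p$ by Aldous' theorem. Distinct exponents thus give distinct members. The last claim follows from this and from the same theorem.
\end{proof}

Let $\mathcal R$ be the class of reflexive Banach lattices which are ideals in $L_1[0,1]$ containing $L_\infty[0,1]$. The countable set $\mathcal D$ of rational valued dyadic step functions is dense in each $F\in\mathcal R$. Hence $F$ is determined by its \emph{code} $(\|f\|)_{f\in\mathcal D}\in\R^{\mathcal D}$. Being dispersed, for the span of the Rademacher functions, is a Borel condition on the code. No condition of this kind works on all of $\mathcal R$.

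\begin{theorem}\label{borel}
There is no Borel, or even analytic, set $B\subset\R^{\mathcal D}$ with the following property: the code of $F\in\mathcal R$ belongs to $B$ if and only if all dispersed subspaces of $F$ have finite dimension.
\end{theorem}
\begin{proof}
Let $p_i=2$ for all $i$. By Khintchine's inequality we may take the Rademacher functions for $\xi_i$. Every tree $\T$ then yields $F_\T\in\mathcal R$. For a fixed $f$, an inequality $\rho_k(f)<\lambda$ is witnessed by finitely many finite paths in $\T$, and so it defines an open set of trees. Hence the code of $F_\T$ is a Borel function of $\T$. By Theorem \ref{rigid}, the preimage of $B$ would be the set of trees without branches. This set is complete coanalytic, and so it is not analytic \cite[Section 27.A]{kec}.
\end{proof}

The proof of Lemma \ref{riesz} relies on the independence of the $\xi_i$, and we do not know the answer to the following question.

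\begin{question}
Let $Y$ be a reflexive subspace of $L_1[0,1]$. Is there an order continuous Banach lattice $F$ with a dispersed copy of $Y$, such that $\Sigma(F)$ consists only of those $p$ for which $\ell_p$ embeds into $Y$?
\end{question}

\begin{thebibliography}{FHKT09}

\bibitem[Ald81]{ald} D. J. Aldous, \emph{Subspaces of $L^1$, via random measures}, Trans. Amer. Math. Soc. \textbf{267} (1981), 445--463.

\bibitem[AB84]{ab} C. D. Aliprantis and O. Burkinshaw, \emph{Factoring compact and weakly compact operators through reflexive Banach lattices}, Trans. Amer. Math. Soc. \textbf{283} (1984), 369--381.

\bibitem[AD07]{ad} S. A. Argyros and P. Dodos, \emph{Genericity and amalgamation of classes of Banach spaces}, Adv. Math. \textbf{209} (2007), 666--748.

\bibitem[AF00]{af} S. A. Argyros and V. Felouzis, \emph{Interpolating hereditarily indecomposable Banach spaces}, J. Amer. Math. Soc. \textbf{13} (2000), 243--294.

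\bibitem[Bil25]{bil} E. Bilokopytov, \emph{Disjointly non-singular operators and various topologies on Banach lattices}, arXiv:2501.03866 (2025).

\bibitem[Bur66]{bur} D. L. Burkholder, \emph{Martingale transforms}, Ann. Math. Statist. \textbf{37} (1966), 1494--1504.

\bibitem[CG26]{cg} A. Caldera and M. Gonz\'alez, \emph{$L$-tauberian operators and subspaces with equi-integrable unit ball}, arXiv:2610.32432 (2026).

\bibitem[DFJP74]{dfjp} W. J. Davis, T. Figiel, W. B. Johnson and A. Pe\l czy\'nski, \emph{Factoring weakly compact operators}, J. Funct. Anal. \textbf{17} (1974), 311--327.

\bibitem[FHKT09]{fhkt} J. Flores, F. L. Hern\'andez, N. J. Kalton and P. Tradacete, \emph{Characterizations of strictly singular operators on Banach lattices}, J. Lond. Math. Soc. (2) \textbf{79} (2009), 612--630.

\bibitem[FOPT24]{fopt} D. Freeman, T. Oikhberg, B. Pineau and M. A. Taylor, \emph{Stable phase retrieval in function spaces}, Math. Ann. \textbf{390} (2024), 1--43.

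\bibitem[GH25]{gh} E. Garc\'ia-S\'anchez and D. de Hevia, \emph{Isometric embeddings into $C(K)$-spaces doing stable phase retrieval}, arXiv:2512.08110 (2025).

\bibitem[GMM21]{gmm} M. Gonz\'alez, A. Mart\'inez-Abej\'on and A. Martin\'on, \emph{Disjointly non-singular operators on Banach lattices}, J. Funct. Anal. \textbf{280} (2021), 108944.

\bibitem[GM24]{gm} M. Gonz\'alez and A. Martin\'on, \emph{Disjointly non-singular operators: extensions and local variations}, J. Math. Anal. Appl. \textbf{530} (2024), 127685.

\bibitem[HNS02]{hns} F. L. Hern\'andez, S. Ya. Novikov and E. M. Semenov, \emph{Strictly singular embeddings}, Funct. Anal. Appl. \textbf{36} (2002), 71--73.

\bibitem[JS89]{js} W. B. Johnson and G. Schechtman, \emph{Sums of independent random variables in rearrangement invariant function spaces}, Ann. Probab. \textbf{17} (1989), 789--808.

\bibitem[Kec95]{kec} A. S. Kechris, \emph{Classical descriptive set theory}, Springer, New York, 1995.

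\bibitem[LT79]{lt} J. Lindenstrauss and L. Tzafriri, \emph{Classical Banach spaces II}, Springer, Berlin, 1979.

\bibitem[McC89]{mcc} T. R. McConnell, \emph{Decoupling and stochastic integration in UMD Banach spaces}, Probab. Math. Statist. \textbf{10} (1989), 283--295.

\bibitem[MN91]{mn} P. Meyer-Nieberg, \emph{Banach lattices}, Springer, Berlin, 1991.

\bibitem[PKL04]{pkl} V. H. de la Pe\~na, M. J. Klass and T. L. Lai, \emph{Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws}, Ann. Probab. \textbf{32} (2004), 1902--1933.

\bibitem[Rid75]{rid} D. Rider, \emph{Randomly continuous functions and Sidon sets}, Duke Math. J. \textbf{42} (1975), 759--764.

\end{thebibliography}
\end{document}
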